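# Recovering weak factors when the dependence between observations is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis of high dimensional biological data must cope with weak factors and dependent samples. McKennan (2020) handled both by assuming that the matrices which parametrize the dependence are known, and suggested that one must either know these matrices or assume that all factors are strong. We determine when this trade-off is real. With $p$ genomic units and $n=o(p)$ samples, we first show that the matrices, their number and the unit-specific covariances can be learned off the factor space. We then give a necessary and sufficient condition for factors of bounded strength to be recoverable, and one polynomial time estimator that succeeds whenever it holds. Under this condition, the minimax squared error for factors of strength $\lambda\le n$ is of order $\min\{1,(1+\lambda)\lambda^{-2}(n/p+1/n)\}$. Factors can therefore be counted and recovered down to strength $(n/p)^{1/2}+n^{-1/2}$, and no further. The term $n^{-1/2}$ is the price of not knowing the dependence, and no number of genomic units removes it. Lastly, we show that unit-level inference is asymptotically equivalent to that of an oracle who knows the factors and the covariance.

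## 1 Introduction

Weak latent factors and dependent samples are both routine in high throughput biology, and each is easily mistaken for the other. This paper asks when they can be told apart from the data alone.

Let $Y\in\mathbb R^{p\times n}$ hold measurements of $p$ genomic units in $n$ samples, where $p\gg n$. Writing $y_g,\ell_g,e_g$ for the $g$th rows of $Y,L,E$, we study the model of McKennan [1],
$$Y=LC^T+E,\qquad \mathbb E(e_g)=0,\qquad \mathbb V(e_g)=V_g=\sum_{j=1}^b v_{gj}B_j. \tag{1}$$
Here $C\in\mathbb R^{n\times K}$ contains the factors, whose strengths $\lambda_1\ge\dots\ge\lambda_K>0$ are the non-zero eigenvalues of $\Gamma=p^{-1}CL^TLC^T$. The symmetric matrices $B_j$ describe kinship, repeated measurement, tissue and similar sources of dependence. Unlike [1], we treat $b$ and $B_1,\dots,B_b$ as **unknown**. They need not be sparse or commute. There are three objectives:

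- (a) Learn the dependence between samples.
- (b) Recover $K$ and $\operatorname{im}(C)$, including factors with $\lambda_r\lesssim1$.
- (c) Perform valid and efficient inference on individual genomic units.

Most existing methods belong to one of two groups. The first allows unknown dependence and uses principal components analysis (PCA) [3–5]. The average of the $V_g$ then biases the estimated factors, and in general the bias vanishes only if $\lambda_K\to\infty$.

The second group reaches weak factors by using knowledge of the noise. This may be $B_1,\dots,B_b$ [1, 2], independence of the entries of $E$ [6, 7], a known or separately estimable covariance [8], or a time ordering along which signal and noise behave differently [9, 10]. In view of this division, McKennan [1, Section 8] suggested a trade-off: either the dependence is unknown and $\lambda_K\to\infty$, or $\lambda_K\lesssim1$ and the $B_j$ are known.

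We show that the trade-off holds in exactly one situation: when some combination of the loadings mimics noise in its first two conditional moments given $v_g$ (Theorem 3). Otherwise, one spectral method finds $K$ and satisfies
$$\|P_{\hat C}-P_C\|^2=O_P\Big\{\frac{1+\lambda_K}{\lambda_K^2}\Big(\frac np+\frac1n\Big)\Big\}, \tag{2}$$
however large $\lambda_1$ is (Theorem 2). This covers, for example, loadings drawn independently of variance multipliers with a non-singular covariance. For $\lambda_K\gtrsim1$, (2) is at least as fast as the rate proved in [1, Theorem 4] with known $B_j$. It also permits $\lambda_K\to0$.

Second, we prove that (2) is minimax optimal from the detection boundary up to pervasive factors (Theorem 4). Its $1/n$ term reflects an exact failure of identifiability. Objectives (a) and (c) are met by Theorems 1 and 5.

Several ingredients have precedents. Contrasting second moments underlies identification through heteroskedasticity [11, 12] and contrastive PCA [13], and Lyu and Yuan [10] choose temporal weights that cancel the noise bias. Data-dependent reweighting is used in independent and non-Gaussian component analysis [14, 15]. Kernel matrices are known to cluster high dimensional vectors by covariance [16, 17]. Our trigonometric test functions follow Bierens [18], and Theorem 3 is in the spirit of Reiersøl [19]. The $n/p$ part of Theorem 4 is a standard argument [20]. To our knowledge, the identifiability criterion, the estimator's guarantees in model (1), and the $1/n$ lower bound are new. All proofs are in the Supplementary Material.

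## 2 Notation and a model for the data

### 2.1 Notation

We write $\langle a\rangle=p^{-1}\sum_g a_g$ for an average over genomic units, so that $\langle wyy^T\rangle=p^{-1}\sum_g w_gy_gy_g^T$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. For a matrix $A$, $P_A$ projects onto $\operatorname{im}(A)$, $P_A^\perp=I-P_A$, and $A^\dagger$ is the pseudoinverse. The entrywise product is $\odot$. The operation $[\cdot]_a$ truncates a number, or the eigenvalues of a symmetric matrix, to $[-a,a]$. Throughout,
$$\epsilon=(n/p)^{1/2}+n^{-1/2}.$$

### 2.2 The model for the data

Unless stated otherwise, $L$, $C$ and $V_1,\dots,V_p$ are non-random, and $L$ and $C$ have rank $K\ge0$. Let $b$ be the dimension of the span of the $V_g$, and let $v\in\mathbb R^{p\times b}$ have rows $v_g$. We choose the basis $B_1,\dots,B_b$ so that $\langle vv^T\rangle=I_b$.

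Write $\Gamma=U\Lambda U^T$, where $U^TU=I_K$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, and set $R=U\Lambda^{1/2}$. Then
$$y_g=R\xi_g+e_g,\qquad\langle\xi\xi^T\rangle=I_K.$$
The standardized loadings $\xi_g$ are the rows of $\Xi\in\mathbb R^{p\times K}$, and $\kappa=\langle\|\xi\|^4\rangle$ is their kurtosis.

### 2.3 Visible factors

Let $\Phi_{gh}=\exp(-\|v_g-v_h\|^2/2)$. For a matrix $X$ with $p$ rows, define
$$\Omega(X,v)=p^{-2}X^T\{\Phi+(P_v^\perp\Phi P_v^\perp)\odot XX^T\}X.$$
The *visibility* $\eta\geq 0$ is the square root of the smallest eigenvalue of $\Omega(\Xi,v)$. It depends only on $\operatorname{im}(L)$ and $\operatorname{im}(v)$, and so not on the strengths of the factors.

To interpret $\eta$, let $(x,v)$ have law $\mu$ on $\mathbb R^K\times\mathbb R^b$, and define the subspace of *invisible* directions
$$\mathcal Z=\{a\in\mathbb R^K:\ \mathbb E(x^Ta\mid v)=0\text{ and }\mathbb E(xx^Ta\mid v)\text{ is linear in }v\}.$$
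Linear functions have no intercept here.

**Proposition 1.** *Suppose $v$ is bounded, $\mathbb E\|x\|^4<\infty$, and $\mathbb E(xx^T)$ and $\mathbb E(vv^T)$ are non-singular. Let $(x_g,v_g)$ be independent draws from $\mu$, and let $\ell_g=D_nx_g$ for an invertible $D_n$. Then $\kappa$ and $\eta$ converge in probability to finite constants. The limit of $\eta$ is positive if and only if $\mathcal Z=\{0\}$.*

**Remark 1.** If $x$ is independent of $v$ and $\mathbb V(v)\succ0$, then $\mathcal Z=\{0\}$, because no linear function of $v$ is a non-zero constant. The loadings may be dense and Gaussian.

## 3 Estimation when the dependence is unknown

### 3.1 Algorithms to estimate $V_1,\dots,V_p$, $K$ and $\operatorname{im}(C)$

The algorithms use an upper bound $K_{\max}$ on $K$, the constant $c$ from Assumption 1 below, and a threshold $\tau$.

**Algorithm 1 (learning the dependence).**

- (a) Let $Q$ project onto the orthogonal complement of the first $K_{\max}$ right singular vectors of $Y$. Set $z_g=Qy_g$.
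- (b) Form the matrix $G_{gh}=(np)^{-1}(z_g^Tz_h)^2$. Let $\hat b$ be the number of its eigenvalues above $1/(2c)$. Let $f_1,\dots,f_{\hat b}\in\mathbb R^p$ be the corresponding orthogonal eigenvectors, scaled so that $\langle f_j^2\rangle=1$.
- (c) Set $A_j=[\langle f_jzz^T\rangle]_c$ and $h_{gj}=[n^{-1}z_g^TA_jz_g]_{c^2}$.
- (d) Return $\hat v_g=\langle hh^T\rangle^{-1/2}h_g$, $\hat B_j=\langle\hat v_{\cdot j}yy^T\rangle$ and $\hat V_g=\sum_j\hat v_{gj}\hat B_j$.

**Algorithm 2 (recovering the factors).**

- (a) Set $T=(I_n+p^{-1}Y^TY)^{-1/2}$ and $\hat\Omega=\Omega(YT,\hat v)$.
- (b) Let $\hat K$ be the number of eigenvalues of $\hat\Omega$ above $\tau^2$. Return $\hat C=T^{-1}\hat J$, where the columns of $\hat J$ are the corresponding eigenvectors.

### 3.2 Intuition regarding the estimators

View the matrices $y_gy_g^T$ as a new data set. Each $B_j$ has squared Frobenius norm of order $n$, whereas a weak factor contributes a term of order one. The unknown dependence therefore acts as a set of strong factors in these squared data, and Algorithm 1 finds it by PCA.

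Once $\operatorname{im}(v)$ is known, the noise can be cancelled, since $\langle wV\rangle=0$ for every $w\perp\operatorname{im}(v)$. Algorithm 2 uses many such weights at once. For $t\in\mathbb R^b$, let
$$\phi_t(u)=\cos(t^Tu)+\sin(t^Tu),\qquad \phi_t=(\phi_t(v_g))_{g\le p},\qquad w_t=P_v^\perp\phi_t.$$
With $\nu=N(0,I_b)$ we have $\int\phi_t\phi_t^T\,d\nu(t)=\Phi$. Hence, if $X$ has rows $x_g$,
$$\Omega(X,v)=\int\big\{\langle\phi_tx\rangle\langle\phi_tx\rangle^T+\langle w_txx^T\rangle^2\big\}\,d\nu(t). \tag{3}$$
Multiplication by $T$ prevents strong factors from shadowing weak ones.

## 4 Theoretical guarantees

### 4.1 Assumptions

Let $c>2$ be a fixed constant. Asymptotic statements hold along every sequence of models satisfying their hypotheses.

**Assumption 1.**

- (a) For all $g$, $\|V_g\|\le c$ and $\|e_g^TAe_g-\operatorname{Tr}(AV_g)\|_{\psi_1}\le c\|A\|_F$ for every symmetric $A$.
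- (b) The rows of $E$ can be split into at most $c$ sets, within each of which they are mutually independent.
- (c) The matrix $M_{jk}=n^{-1}\operatorname{Tr}(B_jB_k)$ satisfies $M\succeq c^{-1}I_b$.

**Assumption 2.** $K\le K_{\max}\le c$, $n\to\infty$, $n/p\to0$ and $\kappa\epsilon^2\to0$.

By the Hanson–Wright inequality [21], part (a) holds when $e_g$ is a bounded linear image of independent sub-Gaussian variables. The law of $e_g$ is otherwise unspecified and may vary with $g$. Part (b) allows independent networks of bounded size. Given our normalization, part (c) says that each of the $b$ components contributes appreciably to the covariances. The kurtosis condition allows a factor to load comparably on a fraction $\pi$ of the units, provided $\pi\gg1/n$ and $\pi p\gg n$.

**Remark 2.** Part (a) is stronger than the sub-Gaussian condition in [1, Assumption 1], and some strengthening is necessary. Suppose the rows are independent and identically distributed, with bounded, centered $C\ell_g$. Then the $y_g$ are themselves sub-Gaussian noise with $K=0$ and $b=1$.

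### 4.2 The accuracy of the estimators

The dependence can be learned off the factor space whether or not the factors are visible.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb P(\hat b=b)\to1$ and*
$$p^{-1}\sum_g\|P_C^\perp(\hat V_g-V_g)P_C^\perp\|^2=O_P(\epsilon^2).$$

Although Algorithm 1 uses fourth moments in $\mathbb R^n$, it needs only $p\gg n$. We now turn to the factors. Set $\rho=\lambda_K/(1+\lambda_K)$ and $\zeta=\epsilon/(\eta\rho)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\epsilon/\tau\to0$. If $K\ge1$, suppose also that $\tau/(\eta\rho)\to0$ and $\epsilon\kappa^{1/2}/\eta\to0$. Then $\mathbb P(\hat K=K)\to1$ and, for $K\ge1$,*
$$\|P_{\hat C}^\perp U(I_K+\Lambda)^{1/2}\|=O_P(\zeta),\qquad \|P_{\hat C}-P_C\|=O_P\Big\{\frac{\epsilon(1+\lambda_K)^{1/2}}{\eta\lambda_K}\Big\}. \tag{4}$$

If $\eta\asymp1$, a valid $\tau$ exists whenever $\lambda_K/\epsilon\to\infty$, and (4) gives (2). For $\lambda_K\gtrsim1$ one may take $\tau=\epsilon^{1/2}$. No eigengap or bound on $\lambda_1/\lambda_K$ is needed.

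The strengths need a further condition, because a Gaussian component of the loadings with covariance linear in $v_g$ can be moved into the noise. Note that $w_0=P_v^\perp1_p$, and let $\hat w_0=P_{\hat v}^\perp1_p$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\langle w_0\rangle\ge c^{-1}$ and $\|\langle w_0(\xi\xi^T-I_K)\rangle\|=O(\epsilon\kappa^{1/2})$. Then the $r$th eigenvalue of $\hat\Gamma=\langle\hat w_0yy^T\rangle/\langle\hat w_0\rangle$ equals $\lambda_r\{1+O_P(\epsilon\kappa^{1/2})\}+O_P(\epsilon)$ for each $r\le K$.*

These hypotheses hold with probability tending to one in the setting of Remark 1, for $c$ large enough.

### 4.3 When the trade-off is real

**Theorem 3.** *Let $\mu$ be as in Proposition 1, with compact support, and let $(x_g,v_g)$ be independent draws from $\mu$. Let $\ell_g=n^{-1/2}x_g$ and $C^TC=nI_K$, so that every $\lambda_r\asymp1$. Suppose that, with probability tending to one, Assumptions 1 and 2 hold conditionally on these draws.*

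*(a) If $\tau\to0$ and $\epsilon/\tau\to0$, then $P_{\hat C}$ is within $O_P(\epsilon)$ of the projection onto $C\mathcal Z^\perp$.*

*(b) Suppose further that the errors are conditionally independent and Gaussian, with $c^{-1}I\preceq\sum_jv_jB_j\preceq cI$ on the support of $\mu$. There are constants $\theta>0$ and $c'$ with the following property. For all unit vectors $a\in\mathcal Z$ and $z\perp\operatorname{im}(C)$, there is a second model with factors $C+\theta n^{1/2}za^T$ under which $Y$ has exactly the same distribution. It has the same $\mu$ and satisfies Assumption 1 with constant $c'$.*

*Consequently, over this class of models with $c$ large, $\operatorname{im}(C)$ can be estimated consistently if and only if $\mathcal Z=\{0\}$.*

A vector $n^{-1/2}Cx$ lies at distance $\theta|a^Tx|/(1+\theta^2)^{1/2}$ from the second model's factor space. Thus $C\mathcal Z^\perp$ is precisely the part of the factor space that the data determine, and Algorithm 2 recovers all of it.

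### 4.4 The price of unknown dependence

Let $\mathcal M(\lambda)$ contain the models satisfying Assumption 1 with $K=b=1$, $\lambda_1\in[\lambda,4\lambda]$, $\eta\ge c^{-1}$ and $\kappa\le c$. Let $\mathcal M_0$ contain those with $K=0$ and $b=1$.

**Theorem 4.** *There is a universal $c_0>0$ such that the following hold for all sufficiently large $c$ and $n$, every $p\ge n$ and every $\lambda\in(0,n]$.*

*(a) Every estimator $\hat P$ satisfies*
$$\sup_{\mathcal M(\lambda)}\mathbb P\Big[\|\hat P-P_C\|\ge c_0\min\Big\{1,\frac{\epsilon(1+\lambda)^{1/2}}{\lambda}\Big\}\Big]\ge\frac14.$$

*(b) If $\lambda\le c_0\epsilon$, the worst-case type I and type II errors of every test of $\mathcal M_0$ against $\mathcal M(\lambda)$ sum to at least $1/2$.*

Theorems 2 and 4 together determine the minimax rate. They also show that $\lambda\asymp\epsilon$ is the boundary for both counting and recovering factors.

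**Remark 3.** If the $B_j$ are known and $\lambda_1=O(1)$, then $\Gamma$ can be estimated with error $O_P\{(n/p)^{1/2}\}$; see Section S5. The boundary is then $(n/p)^{1/2}$. For visible weak factors, knowing the dependence therefore improves the rate if and only if $p\gg n^2$.

### 4.5 Data denoising

Consider a unit that was held out of $Y$, along with any units on which it depends. Let
$$y_0=Xs_0+C\ell_0+e_0,$$
where $X\in\mathbb R^n$ is an observed non-random covariate, such as a genotype. An oracle who knows $C$ and $V_0=\mathbb V(e_0)$ uses generalized least squares:
$$s^{\rm or}=\sigma^2X^T(P_C^\perp V_0P_C^\perp)^\dagger y_0,\qquad\sigma^{-2}=X^T(P_C^\perp V_0P_C^\perp)^\dagger X.$$
Let $\check B_j=P_{\hat C}^\perp\hat B_jP_{\hat C}^\perp$, $\check V(\alpha)=\sum_j\alpha_j\check B_j$ and $r=P_{(\hat C,X)}^\perp y_0$. Let $\hat\alpha$ minimize $\|rr^T-\check V(\alpha)\|_F$. Define $\hat s$ and $\hat\sigma$ by replacing $P_C^\perp V_0P_C^\perp$ above with $\check V(\hat\alpha)$.

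**Theorem 5.** *Suppose the hypotheses of Theorem 2 hold with $K\ge1$, and that:*

- *(i) $e_0$ is centered, is independent of $Y$ and satisfies Assumption 1(a), with $V_0=\sum_jv_{0j}B_j\succeq c^{-1}I$;*
- *(ii) $\|P_C^\perp X\|\ge c^{-1}\|X\|>0$ and $\zeta\|(I+\Gamma)^{-1/2}C\ell_0\|\to0$.*

*Then $(\hat s-s^{\rm or})/\sigma=o_P(1)$ and $\hat\sigma/\sigma=1+o_P(1)$.*

The feasible $z$-statistic is therefore asymptotically normal whenever the oracle's is, even if $X$ is confounded with $C$. Since $\langle\|(I+\Gamma)^{-1/2}C\ell\|^2\rangle\le K$, all but a vanishing fraction of the rows of $L$ meet the loading condition in (ii).

## 5 Discussion

Differences between the covariances of genomic units are usually treated as a nuisance. Our results show that they can substitute for knowledge of the experimental design. For factors of bounded strength, the substitution fails exactly when the loadings mimic the noise.

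The results have limits. Theorem 3(b) and the $n^{-1/2}$ term of Theorem 4 rely on the noise distribution being unspecified. If it is known to be Gaussian, higher moments can carry more information. An invisible factor with $\lambda_r\to\infty$ should be estimated by PCA. Lastly, we have established rates for bounded $b$ and $K$. We have not studied sharp constants, data-driven choices of $c$ and $\tau$, or numerical performance.

---

# Supplementary material

## S1 Notation and concentration inequalities

In Sections S1–S3, Assumptions 1 and 2 hold and $\lesssim$ hides constants depending only on $c$. Give $\mathbb R^p$ the norm $\|w\|_\circ=\langle w^2\rangle^{1/2}$, and give the symmetric matrices the norm $\|A\|_\circ=n^{-1/2}\|A\|_F$. Between these Hilbert spaces define
$$\mathcal Aw=\langle wV\rangle,\qquad\mathcal Nw=\langle w(ee^T-V)\rangle.$$
The adjoint of $\mathcal A$ is $(\mathcal A^*A)_g=n^{-1}\operatorname{Tr}(AV_g)$, and similarly for $\mathcal N$.

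We have $\|\mathcal Aw\|\le c\|w\|_\circ$ and $B_j=\mathcal Av_{\cdot j}$, so $\|B_j\|\le c$ and $M\preceq c^2I$. Also $c^{-1}\|v_g\|^2\le\|V_g\|_\circ^2\le c^2$. Hence $\|v_g\|^2\le c^3$ and $b\le c^3$.

**Lemma S1.**

*(a) For non-random $\alpha\in\mathbb R^p$ and $s\ge0$, with probability at least $1-2ce^{-s}$,*
$$\Big\|\sum_g\alpha_g(e_ge_g^T-V_g)\Big\|\lesssim\|\alpha\|(n+s)^{1/2}+\|\alpha\|_\infty(n+s).$$
*In particular, the submatrix $E_J$ with rows in a fixed set $J$ satisfies $\|E_J\|^2\lesssim|J|+n+s$ with this probability.*

*(b) $\|\mathcal N\|=O_P(\epsilon)$.*

*(c) There is a random variable $Z=O_P(1)$ such that, simultaneously for all $\delta\in\mathbb R^p$,*
$$\|\langle\delta ee^T\rangle\|+\|\langle\delta e\xi^T\rangle\|+\|\langle\delta e\rangle\|\le Z\{\|\delta\|_\circ+(n/p)^{1/2}\|\delta\|_\infty\}.$$

*Proof.* (a) For a unit vector $u$, the variable $(u^Te_g)^2-u^TV_gu$ has $\psi_1$ norm at most $c$. Apply Bernstein's inequality within each independent set. Then take a union bound over these sets and a $1/4$-net of the sphere of size $9^n$.

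(b) We use [22, Theorem 1], which states the following. Let $X_1,\dots,X_N\in\mathbb R^d$ be independent, with $d\le N$. Suppose that for constants $\psi,\beta\ge1$ we have $\|u^TX_i\|_{\psi_1}\le\psi$ for all unit $u$, and $\mathbb P\{\max_i\|X_i\|>\beta(Nd)^{1/4}\}\le e^{-\sqrt d}$. Then, for absolute constants $c_1,c_2>0$, with probability at least $1-2e^{-c_1\sqrt d}$,
$$\sup_{\|u\|=1}\Big|N^{-1}\sum_i\{(u^TX_i)^2-\mathbb E(u^TX_i)^2\}\Big|\le c_2(\psi+\beta)^2(d/N)^{1/2}.$$

Apply this within each independent set to $X_g=\operatorname{vec}(e_ge_g^T-V_g)$, with $d=n^2$ and $N=\max(p,n^2)$, padding with zero vectors. The first condition is Assumption 1(a). For the second, part (a) shows that, with probability at least $1-e^{-n}$,
$$\max_g\|X_g\|\lesssim n+\log p\lesssim(Nd)^{1/4}.$$
The matrix with rows $X_g$ therefore has norm $O_P(p^{1/2}+n)$. This norm equals $(np)^{1/2}\|\mathcal N\|$.

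(c) Use (a) with $s=n+2|J|\log(ep/|J|)$ and take a union bound over $J$. With probability tending to one,
$$\|E_J\|^2\lesssim n+|J|\log(ep/|J|)\quad\text{for all }J.$$
Let $k_0$ be the largest $k\le p$ with $k\log(ep/k)\le n$, or zero if there is none. For any unit $u$, order the numbers $(u^Te_g)^2$ decreasingly. The first $k_0$ have sum $\lesssim n$. For $k>k_0$, the $k$th is $\lesssim\log(ep/k)$. Since $p^{-1}\sum_k\log^2(ep/k)\le5$, Cauchy–Schwarz gives
$$\langle|\delta|(u^Te)^2\rangle\lesssim\|\delta\|_\infty n/p+\|\delta\|_\circ.$$
This bounds the first term.

For the other terms, it suffices to bound $\|\langle\delta ae\rangle\|$ for a fixed $a\in\mathbb R^p$ with $\|a\|_\circ=1$. The set $J=\{g:a_g^2>p/n\}$ has at most $n$ elements. Its contribution is at most $\|\delta\|_\infty p^{-1/2}\|E_J\|$, and $\|E_J\|=O_P(n^{1/2})$. The remaining units contribute at most $\|\delta\|_\circ\|\sum_g\alpha_ge_ge_g^T\|^{1/2}$, where $\alpha_g=p^{-1}a_g^21(g\notin J)$. Here $\sum_g\alpha_g\le1$, $\|\alpha\|_\infty\le1/n$ and $\|\alpha\|\le n^{-1/2}$. By (a), the last matrix has norm $O_P(1)$. ∎

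## S2 Proof of Theorem 1

**Lemma S2.** *With probability tending to one, $\hat b=b$. Moreover, $\max_g\|\hat v_g\|=O_P(1)$, and there is a random orthogonal matrix $O$ with $\langle\|\hat v-Ov\|^2\rangle=O_P(\epsilon^2)$.*

*Proof.* We first control the effect of Step (a). By Lemma S1(b),
$$\sup_{\|u\|=1}\langle(u^Te)^4\rangle^{1/2}\le c+n\sup_{\|u\|=1}\|\mathcal N^*(uu^T)\|_\circ=O_P(n^{1/2}\epsilon). \tag{S1}$$
Because $K\le K_{\max}$, Weyl's inequality gives $\|YQ\|\le\|E\|$. Hence
$$\|QR\|=p^{-1/2}\|YQ-EQ\|\le2p^{-1/2}\|E\|=O_P(1).$$
Write $z_g=e_g+d_g$, where $d_g=QR\xi_g-(I-Q)e_g$. All the $d_g$ lie in one subspace of dimension at most $2K_{\max}$. By (S1) and Assumption 2,
$$\langle\|d\|^2\rangle=O_P(1),\qquad\langle\|d\|^4\rangle=O_P(\kappa+n\epsilon^2)=o_P(n). \tag{S2}$$
Assumption 1(a) with $A=I$ gives $\mathbb E(\|e_g\|^2-\operatorname{Tr}V_g)^2\lesssim n$. Therefore
$$\langle\|d\|^2\|e\|^2\rangle\le cn\langle\|d\|^2\rangle+\langle\|d\|^4\rangle^{1/2}\langle(\|e\|^2-\operatorname{Tr}V)^2\rangle^{1/2}=O_P(n). \tag{S3}$$

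Next consider Step (b). Define $\hat{\mathcal A}w=\langle wzz^T\rangle$, so that $G=\hat{\mathcal A}^*\hat{\mathcal A}$. Then $\hat{\mathcal A}=\mathcal A+\mathcal N+\mathcal R$, where
$$\mathcal Rw=\langle w(de^T+ed^T+dd^T)\rangle.$$
The matrix $\mathcal Rw$ has rank at most $4K_{\max}$. By Hölder's inequality, (S1) and (S2), its operator norm is $o_P(n^{1/2})\|w\|_\circ$, uniformly in $w$. Hence $\|\mathcal R\|=o_P(1)$ and $\|\hat{\mathcal A}-\mathcal A\|=o_P(1)$.

The operator $\mathcal A^*\mathcal A$ has range $\operatorname{im}(v)$, and its non-zero eigenvalues are those of $M$. Weyl's inequality now gives $\hat b=b$ with probability tending to one. By the Davis–Kahan theorem, $F=(\langle vf_1\rangle,\dots,\langle vf_b\rangle)$ satisfies $F^TF=I_b+o_P(1)$.

Finally consider Step (c). Eigenvalue truncation is the Frobenius projection onto the convex set $\{A:\|A\|\le c\}$, which contains $\mathcal Af_j$. Therefore $\|A_j-\mathcal Af_j\|_\circ=o_P(1)$. The matrix $H_{jk}=n^{-1}\operatorname{Tr}(A_jB_k)$ thus equals $F^TM+o_P(1)$, and both $H$ and $H^{-1}$ are $O_P(1)$.

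We have the exact identity $(\mathcal A^*A_j)_g=(Hv_g)_j$, so
$$n^{-1}z_g^TA_jz_g=(Hv_g)_j+(\mathcal N^*A_j)_g+(\mathcal R^*A_j)_g.$$
Here $\|\mathcal N^*A_j\|_\circ\le c\|\mathcal N\|=O_P(\epsilon)$. Also
$$|(\mathcal R^*A_j)_g|\le cn^{-1}(2\|d_g\|\|e_g\|+\|d_g\|^2),$$
so $\|\mathcal R^*A_j\|_\circ=O_P(n^{-1/2})$ by (S2) and (S3). Since $|(Hv_g)_j|\le c^2$, truncation at $c^2$ cannot increase the error. Hence $\langle\|h-Hv\|^2\rangle=O_P(\epsilon^2)$ and $\langle hh^T\rangle=HH^T+O_P(\epsilon)$. The lemma follows with $O=(HH^T)^{-1/2}H$. ∎

The estimators $\hat V_g$, $\hat\Omega$, $\hat\Gamma$, $\hat s$ and $\hat\sigma$ are invariant under a common rotation of the $\hat v_g$. We therefore take $O=I$ from now on. Define $\hat\phi_t$ and $\hat w_t$ using $\hat v$ in place of $v$, so that $\hat w_{t,g}=\phi_t(\hat v_g)-\hat v_g^T\langle\hat v\hat\phi_t\rangle$. These vectors have entries that are $O_P(1)$ uniformly in $t$ and $g$. Lemma S2 gives, uniformly in $t$,
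$$\|\hat\phi_t-\phi_t\|_\circ+\|\hat w_t-w_t\|_\circ\le(1+\|t\|)\,O_P(\epsilon). \tag{S4}$$

**Lemma S3.** *Let $(q_t,\hat q_t)$ be one of $(\phi_t,\hat\phi_t)$, $(w_t,\hat w_t)$, $(w_0,\hat w_0)$ or $(v_{\cdot j},\hat v_{\cdot j})$. Then*
$$\langle\hat q_tyy^T\rangle=\langle q_tV\rangle+R\langle\hat q_t\xi\xi^T\rangle R^T+N_{0t}+RN_{1t}^T+N_{1t}R^T,$$
$$\langle\hat q_ty\rangle=R\langle\hat q_t\xi\rangle+N_{2t},$$
*where $\int\|N_{it}\|^2\,d\nu(t)=O_P(\epsilon^2)$ for $i=0,1,2$.*

*Proof.* Put $\delta_t=\hat q_t-q_t$. The identities hold with
$$N_{0t}=\langle q_t(ee^T-V)\rangle+\langle\delta_tee^T\rangle,\quad N_{1t}=\langle q_te\xi^T\rangle+\langle\delta_te\xi^T\rangle,\quad N_{2t}=\langle q_te\rangle+\langle\delta_te\rangle.$$
The weights $q_t$ are non-random and uniformly bounded. Each first summand therefore has mean squared norm $\lesssim n/p$. This follows from Lemma S1(a) for $N_{0t}$, and from a variance calculation within each independent set for the other two. Fubini's theorem and Markov's inequality bound their integrals. Lemma S1(c), Lemma S2 and (S4) bound the second summands. ∎

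*Proof of Theorem 1.* Take $q=v_{\cdot j}$ in Lemma S3. Since $\langle qV\rangle=B_j$ and $P_C^\perp R=0$, we get $\|P_C^\perp(\hat B_j-B_j)P_C^\perp\|=O_P(\epsilon)$. Now write
$$\hat V_g-V_g=\sum_j\hat v_{gj}(\hat B_j-B_j)+\sum_j(\hat v_{gj}-v_{gj})B_j$$
and apply Lemma S2. ∎

## S3 Proofs of Theorem 2 and Corollary 1

**Lemma S4.** *Let $\mathcal F$ and $\mathcal F_0$ be linear maps from $\mathbb R^n$ to a Hilbert space, with $\|\mathcal F-\mathcal F_0\|\le\delta<\tau<\omega/2$. Suppose $\|\mathcal F_0s\|\ge\omega\|s\|$ on a subspace $\mathcal S$, and $\mathcal F_0=0$ on $\mathcal S^\perp$. Then exactly $\dim\mathcal S$ singular values of $\mathcal F$ exceed $\tau$. Every unit vector in the corresponding right singular space is within $2\delta/\omega$ of $\mathcal S$.*

*Proof.* By Weyl's inequality, the first $\dim\mathcal S$ singular values exceed $\omega/2$ and the rest are at most $\delta$. A unit vector in the singular space has the form $\mathcal F^*h$ with $\|h\|\le2/\omega$, and $\mathcal F_0^*h\in\mathcal S$. ∎

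*Proof of Theorem 2.* Let $D=(I+\Gamma)^{1/2}$ and $Z=2+2p^{-1}\|E\|^2=O_P(1)$. For every $s\in\mathbb R^n$, the quantities $p^{-1/2}\|Ys\|$ and $\|R^Ts\|$ differ by at most $p^{-1/2}\|E\|\|s\|$. Hence
$$Z^{-1}D^2\preceq T^{-2}\preceq ZD^2. \tag{S5}$$
Since $R^TD^{-2}R=\Lambda(I+\Lambda)^{-1}$, the squared singular values of $TR$ lie in $[\rho/Z,Z]$.

By (3), $\hat\Omega=\mathcal F^*\mathcal F$, where $\mathcal F:\mathbb R^n\to L^2(\nu;\mathbb R\times\mathbb R^n)$ is given by
$$(\mathcal Fs)(t)=\big(\langle\hat\phi_ty\rangle^TTs,\ T\langle\hat w_tyy^T\rangle Ts\big).$$
Define $\mathcal F_0$ by replacing $y_g$ with $R\xi_g$, keeping $T$ and the weights. We have $\langle w_tV\rangle=0$, $\|T\|\le1$ and $\|TR\|=O_P(1)$. Lemma S3 therefore gives
$$\|\mathcal F-\mathcal F_0\|=O_P(\epsilon). \tag{S6}$$
If $K=0$, then $\mathcal F_0=0$ and we are done.

Otherwise, $\mathcal F_0$ vanishes on the orthogonal complement of $\mathcal S=\operatorname{im}(TR)$. For $s\in\mathcal S$ and $a=(TR)^Ts$, equation (3) gives
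$$\|a\|^2\ge(\rho/Z)\|s\|^2,\qquad\|\mathcal F_0s\|^2\ge(\rho/Z)\,a^T\Omega(\Xi,\hat v)a.$$
By (3), (S4), Cauchy–Schwarz and the triangle inequality in $L^2(\nu)$,
$$\{a^T\Omega(\Xi,\hat v)a\}^{1/2}\ge\{\eta-O_P(\epsilon\kappa^{1/2})\}\|a\|,$$
uniformly in $a$. Thus, with probability tending to one, Lemma S4 applies with $\omega=\eta\rho/(2Z)$. It shows that $\hat K=K$ and that every unit vector in $\operatorname{im}(\hat J)$ is within $O_P(\zeta)$ of $\mathcal S$.

By (S5), the matrix $D^{-1}T^{-1}$ has condition number at most $Z$. It maps $\mathcal S$ onto $\operatorname{im}(U)$ and $\operatorname{im}(\hat J)$ onto $\operatorname{im}(D^{-1}\hat C)$. Because $\zeta\to0$, it follows that
$$\operatorname{im}(D^{-1}\hat C)=\operatorname{im}(U+\Delta),\qquad U^T\Delta=0,\qquad\|\Delta\|=O_P(\zeta).$$
Since $D\Delta=\Delta$, the columns of $U(I+\Lambda)^{1/2}+\Delta$ span $\operatorname{im}(\hat C)$. Therefore $\|P_{\hat C}^\perp U(I+\Lambda)^{1/2}\|\le\|\Delta\|$, which is the first bound in (4). The second follows because $\|P_{\hat C}-P_C\|=\|P_{\hat C}^\perp U\|$ when $\hat K=K$. ∎

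*Proof of Corollary 1.* By (S4), $\langle\hat w_0\rangle\ge(2c)^{-1}$ with probability tending to one, and $\|\langle\hat w_0(\xi\xi^T-I)\rangle\|=O_P(\epsilon\kappa^{1/2})$. Lemma S3 and the inequality $2\|R^Ts\|\|s\|\le s^T\Gamma s+\|s\|^2$ give, uniformly in $s$,
$$|s^T(\hat\Gamma-\Gamma)s|\le O_P(\epsilon\kappa^{1/2})\,s^T\Gamma s+O_P(\epsilon)\|s\|^2.$$
The Courant–Fischer theorem completes the proof. ∎

## S4 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* After linear changes of coordinates, we may assume $\mathbb E(xx^T)=I$ and $\mathbb E(vv^T)=I$. Define
$$m_t=\mathbb E\{\phi_t(v)x\},\qquad D_t=\mathbb E\big[\{\phi_t(v)-v^T\mathbb E(v\phi_t(v))\}xx^T\big].$$
By the law of large numbers, (3) and dominated convergence,
$$\kappa\to\mathbb E\|x\|^4,\qquad\Omega(\Xi,v)\to\Omega_\mu=\int(m_tm_t^T+D_t^2)\,d\nu(t)$$
in probability, up to a rotation of $\Xi$.

By continuity in $t$, $\Omega_\mu a=0$ if and only if $m_t^Ta=0$ and $D_ta=0$ for all $t$. With $k(v)=\mathbb E(xx^Ta\mid v)$, we have
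$$m_t^Ta=\mathbb E\{\phi_t(v)\mathbb E(x^Ta\mid v)\},\qquad D_ta=\mathbb E\big[\phi_t(v)\{k(v)-\mathbb E(kv^T)v\}\big].$$
A finite signed measure that integrates every $\phi_t$ to zero has zero Fourier transform, as one sees by using $\pm t$. It therefore vanishes. Hence $\ker\Omega_\mu=\mathcal Z$. ∎

The same proof applies to draws from laws that converge weakly to $\mu$, provided $v$ and $\mathbb E\|x\|^8$ are uniformly bounded. We use this in Section S5.

*Proof of Theorem 3(a).* Write $C=n^{1/2}U_0$, so that $R\xi_g=U_0x_g$. Normalize $\mathbb E(vv^T)=I$, which differs from the sample normalization by $O_P(p^{-1/2})$. Define $m_t$, $D_t$ and $\Omega_\mu$ as above, without standardizing $x$. It remains true that $\ker\Omega_\mu=\mathcal Z$. Set
$$(\mathcal F_1s)(t)=(m_t^Ta,\ TU_0D_ta),\qquad a=U_0^TTs.$$
Since $x$ is bounded, (S4) and Chebyshev's inequality give $\|\mathcal F_0-\mathcal F_1\|=O_P(\epsilon+p^{-1/2})$. The bound (S6) did not use visibility, so $\|\mathcal F-\mathcal F_1\|=O_P(\epsilon)$.

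Here $\|T^{-1}\|=O_P(1)$. The map $\mathcal F_1$ vanishes on the orthogonal complement of $\mathcal S=TU_0\mathcal Z^\perp$. On $\mathcal S$, it is bounded below by a constant multiple of $\|T^{-1}\|^{-2}$. Apply Lemma S4 and multiply by $T^{-1}$. ∎

The remaining constructions use two elementary facts.

**Lemma S5.**

*(a) Any prescribed integrals against the monomials of degree at most two on $\mathbb R^k$ are attained by a smooth function supported in the unit ball. It can be chosen to depend linearly on the prescribed values.*

*(b) Suppose $e$ is centered and has density at most twice that of $N(m,V)$, where $\|m\|$ and $\|V\|$ are bounded. Then $e$ satisfies Assumption 1(a), with a constant depending only on these bounds.*

*Proof.* (a) Multiply a fixed non-negative bump function by a quadratic polynomial. The Gram matrix of the monomials under the bump function is invertible, so one can solve for the coefficients.

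(b) Domination bounds $\|\mathbb V(e)\|$. Under the Gaussian law, $e^TAe$ is within $O(\|A\|_F)$ of a constant in $\psi_1$ norm. Doubling the density at most doubles this norm, by Jensen's inequality. Recentering at the mean costs a further constant factor. ∎

*Proof of Theorem 3(b).* Let $\bar U=(U_0,z)$, $V(v)=\sum_jv_jB_j$ and $\Sigma_v=\{\bar U^TV(v)^{-1}\bar U\}^{-1}$. Decompose a row as
$$y=\bar Uy'+y'',\qquad y'=\Sigma_v\bar U^TV(v)^{-1}y.$$
Given $(x,v)$, the two parts are independent. The first has law $N(\bar x,\Sigma_v)$ with $\bar x=(x^T,0)^T$. The second is centered, and its law does not depend on $x$.

Put $x'=(x^T,\theta a^Tx)^T$. Because $a\in\mathcal Z$, we have $\mathbb E(x'-\bar x\mid v)=0$, and
$$\Psi(v)=\mathbb E(x'x'^T-\bar x\bar x^T\mid v)=\sum_jv_j\Psi_j$$
for symmetric matrices $\Psi_j=O(\theta)$. Use Lemma S5(a) to choose a function $H_{x,v}$ on $\mathbb R^{K+1}$ with mass zero, first moment $x'-\bar x$ and second moment $x'x'^T-\bar x\bar x^T-\Psi(v)$. Then $\|H_{x,v}\|_\infty=O(\theta)$. By linearity, $\mathbb E(H_{x,v}\mid v)=0$.

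Define the second model by adding $H_{x,v}$ to the conditional density of $y'$. That density is uniformly bounded below on the unit ball. For a small constant $\theta$, the sum is therefore a density at most twice the original. The law of $y$ given $v$ is unchanged, and hence so is the law of $Y$.

Given $(x,v)$, the row now has mean $\bar Ux'=(U_0+\theta za^T)x$ and covariance
$$\sum_jv_j(B_j-\bar U\Psi_j\bar U^T).$$
The matrix $M$ changes by $O(1/n)$, and Lemma S5(b) gives Assumption 1(a). ∎

## S5 Proofs of Theorem 4 and Remark 3

In this section constants are universal. We use priors under which scalar pairs $(x_g,v_g)$ are independent and identically distributed. Given these, the rows are independent, with mean $x_gu$ and covariance $v_gB$. Each prior will put mass $1-o(1)$ on the relevant class, uniformly in $\lambda$ and $p\ge n$. It therefore suffices to bound errors averaged over the priors. We treat the two terms of $\epsilon$ separately.

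### S5.1 The term $(n/p)^{1/2}$

Take $B=I$, $\|u\|=1$ and Gaussian noise. Let $v$ be uniform on $[1,2]$, and let $x\sim N(0,2\lambda)$ independently. By Proposition 1 and Remark 1, the model lies in $\mathcal M(\lambda)$ with probability tending to one. Reveal the $v_g$ to the statistician. Then
$$v_g^{-1/2}y_g\sim N(0,I+\beta_guu^T),\qquad\beta_g=2\lambda/v_g\le2\lambda.$$
The Kullback–Leibler divergence between directions $u$ and $u'$ is
$$\sum_g\frac{\beta_g^2}{2(1+\beta_g)}\|P_u-P_{u'}\|^2\le\frac{2p\lambda^2}{1+\lambda}\|P_u-P_{u'}\|^2.$$

Fix a unit vector $u_0$. There are exponentially many, in $n$, unit vectors $z_k\perp u_0$ with $|z_k^Tz_l|\le1/2$ for $k\ne l$. For $\delta\le1/2$, the vectors $u_k=(1-\delta^2)^{1/2}u_0+\delta z_k$ satisfy $\|P_{u_k}-P_{u_l}\|^2\in[\delta^2/2,3\delta^2]$. Take $\delta$ to be a small multiple of $\min[1,\{(1+\lambda)n/p\}^{1/2}/\lambda]$. Fano's inequality then proves (a) with $(n/p)^{1/2}$ in place of $\epsilon$.

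For (b), draw $u$ uniformly from $\{\pm n^{-1/2}\}^n$, and let $u'$ be an independent copy. If $p\lambda^2/n$ is small, the second moment of the likelihood ratio against pure noise is
$$\mathbb E\prod_g\{1-\beta_g^2(u^Tu')^2\}^{-1/2}\le\mathbb E\exp\{4p\lambda^2(u^Tu')^2\}\le(1-8p\lambda^2/n)^{-1/2}.$$
The total variation distance is thus below $1/4$ when $\lambda\le2c_0(n/p)^{1/2}$ and $c_0$ is small.

### S5.2 The term $n^{-1/2}$

A row determines its variance multiplier only to within about $n^{-1/2}$. We use this to move probability mass between neighbouring values of the multiplier without changing the law of the row.

**Building blocks.** Write a row as $(s_1,s_2,\tilde s)$ with $\tilde s\in\mathbb R^{n-2}$. Let $m=\lceil n^{1/2}\rceil$. For $i\le m$, set
$$a_i=1+(i-\tfrac12)/m,\qquad f_i=\cos(2\pi a_i),$$
so that $\sum_if_i=\sum_if_ia_i=0$.

Let $\psi_i(\tilde s)$ be the $N(0,a_iI_{n-2})$ density. The divergence of $\psi_{i+1}$ from $\psi_i$ is at most $n/(4m^2)\le1/4$. By Pinsker's inequality, $\int\min(\psi_i,\psi_{i+1})\ge1/2$. The probability density $r_i\propto\min(\psi_i,\psi_{i+1})$ is therefore at most $2\min(\psi_i,\psi_{i+1})$.

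For $k\in\{0,1\}$, put $F_i^{(k)}=\sum_{l\le i}f_la_l^k$, which vanishes at $i=0$ and $i=m$. Define
$$\psi_i^{(k)}=F_i^{(k)}r_i-F_{i-1}^{(k)}r_{i-1}.$$
These functions are even in $\tilde s$ and satisfy
$$\int\psi_i^{(k)}=f_ia_i^k,\qquad\sum_i\psi_i^{(k)}=0,\qquad|\psi_i^{(k)}|\le8m\psi_i. \tag{S7}$$

Let $H_0,H_1,H_2$ be smooth and supported in $[-1,1]$, with $\int s^lH_k(s)\,ds=1(k=l)$ for $k,l\le2$. Let $\chi_0$ be smooth, even and supported in $[-1,1]$, with
$$\int\chi_0=0,\qquad\int s^2\chi_0(s)\,ds\ne0,\qquad\|\chi_0\|_\infty+\|\chi_0'\|_\infty\le\delta_0,$$
where $\delta_0$ is a small constant. Put $\chi(x)=\lambda^{-1/2}\chi_0(\lambda^{-1/2}x)$.

**The prior.** Choose $i$ uniformly and set $v=a_i$. Draw $x$ from the density
$$\pi_i(x)=\varphi(x;0,\lambda a_i)+f_i\chi(x),$$
where $\varphi$ denotes the normal density with the stated mean and covariance. The law of $(\lambda^{-1/2}x,v)$ does not depend on $\lambda$ and converges as $m\to\infty$. In the limit, $v$ is uniform on $[1,2]$ and
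$$\mathbb E(x^2\mid v)/\lambda=v+\cos(2\pi v)\int s^2\chi_0(s)\,ds,$$
which is not linear in $v$. By the note after the proof of Proposition 1, $\eta$ has a positive limit and $\kappa$ has a finite one. Also $\langle x^2\rangle/\lambda\to3/2$.

**The two models.** Let $\theta\in\{0,\theta_*\}$, where
$$\theta_*=\tfrac18\min\big[1,\{(1+\lambda)/n\}^{1/2}/\lambda\big].$$
Put $u_\theta=(1,\theta)^T$ and $B_\theta=I_2+\lambda(u_0u_0^T-u_\theta u_\theta^T)$. Since $\lambda\le n$, we have $\theta\lambda\le1/4$ and $\|B_\theta-I_2\|\le1/2$. Given $i$, let $x$ and the row have joint density
$$q_{\theta,i}=G_{\theta,i}+J_0+\theta H_1(s_2)J_1+\theta^2H_2(s_2)J_2. \tag{S8}$$
With $\Delta_i=x^2\psi_i^{(0)}-\lambda\psi_i^{(1)}$, the terms are
$$G_{\theta,i}=\varphi(x;0,\lambda a_i)\,\varphi\{(s_1,s_2);xu_\theta,a_iB_\theta\}\,\psi_i,$$
$$J_0=f_i\chi\,\psi_i\,(H_0+a_iH_2)(s_1-x)\,(H_0+a_iH_2)(s_2),$$
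$$J_1=\begin{cases}\chi\,\{xf_iH_0(s_1)\psi_i+H_1(s_1)\Delta_i\},&\lambda\le1,\\[3pt] H_0(s_1-x)\{x\chi\psi_i^{(0)}+\lambda\chi'\psi_i^{(1)}\}-\lambda a_if_i\psi_i\,\partial_x\{\chi H_0(s_1-x)\},&\lambda>1,\end{cases}$$
$$J_2=\chi\,H_0(s_1-x)\,\Delta_i.$$
We verify three properties.

*(i) The law of the row does not depend on $\theta$.* Integrating $G_{\theta,i}$ over $x$ gives a centered Gaussian density. Its leading covariance block is $a_i(B_\theta+\lambda u_\theta u_\theta^T)=a_i(I_2+\lambda u_0u_0^T)$, which is free of $\theta$. So is $J_0$. By (S7), $\sum_iJ_2=0$. Finally, $\sum_i\int J_1\,dx=0$. Indeed, terms containing $\psi_i^{(k)}$ vanish on summing over $i$, and the remaining term is either odd in $x$ or a derivative in $x$.

*(ii) Given $(x,i)$, the row has mean $(xu_\theta,0)$ and covariance $a_i(B_\theta\oplus I_{n-2})$.* Consider integrals against monomials of degree at most two in the row. Those of $G_{\theta,i}$ equal $\varphi(x;0,\lambda a_i)$ times the required moments. Those of $J_0$ equal $f_i\chi$ times the required moments for $\theta=0$.

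Only three required moments depend on $\theta$. The moments of $s_2$, $s_1s_2$ and $s_2^2$ exceed their values at $\theta=0$ by
$$\theta x,\qquad\theta(x^2-\lambda a_i),\qquad\theta^2(x^2-\lambda a_i).$$
By the choice of $H_1,H_2$ and evenness in $\tilde s$, the last two terms of (S8) affect only these three moments. It thus suffices to show, with integrals over $(s_1,\tilde s)$, that
$$\int J_1=xf_i\chi,\qquad\int s_1J_1=\int J_2=(x^2-\lambda a_i)f_i\chi.$$
For $J_2$, and for $J_1$ when $\lambda\le1$, this is immediate from (S7). When $\lambda>1$,
$$\int J_1=xf_i\chi+\lambda a_if_i\chi'-\lambda a_if_i\chi',\qquad\int s_1J_1=x^2f_i\chi+\lambda a_if_ix\chi'-\lambda a_if_i(x\chi)',$$
as required. In particular, the $x$-marginal of (S8) is $\pi_i$.

*(iii) The function (S8) is a density, and the noise satisfies Assumption 1(a).* The difference $q_{\theta,i}-G_{\theta,i}$ is supported on
$$\{|x|\le\lambda^{1/2},\ |s_1-x|\le2,\ |s_2|\le1\}.$$
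On this set $|\theta x|\le1$, so $G_{\theta,i}\gtrsim\lambda^{-1/2}\psi_i$. By (S7),
$$|q_{\theta,i}-G_{\theta,i}|\lesssim\delta_0\lambda^{-1/2}\psi_i\times\begin{cases}1+\theta\lambda^{1/2}+m\theta\lambda+m\theta^2\lambda,&\lambda\le1,\\ 1+m\theta\lambda^{1/2}+\theta\lambda+m\theta^2\lambda,&\lambda>1.\end{cases}$$
Both expressions are bounded, by the choice of $\theta_*$. For small $\delta_0$ we therefore have $|q_{\theta,i}-G_{\theta,i}|\le G_{\theta,i}/3$. Hence (S8) is positive, and the conditional density of the row is at most twice the Gaussian one. Lemma S5(b) applies.

Both priors thus put mass $1-o(1)$ on $\mathcal M(\lambda)$, and they give $Y$ the same law. Their factor projections are $\theta_*/(1+\theta_*^2)^{1/2}$ apart. Under one of them, any estimator errs by at least half this distance with probability at least $1/2$. Together with Section S5.1, this proves (a).

**Testing.** Suppose $\lambda\le n^{-1/2}$. Take $\theta=0$ and replace $J_0$ by
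$$\chi\big[f_i\psi_i\,(H_0+xH_1+a_iH_2)(s_1)\,(H_0+a_iH_2)(s_2)+x^2H_2(s_1)H_0(s_2)\psi_i^{(0)}\big].$$
This function has the same moments of degree at most two as $J_0$. Its size is $\lesssim\delta_0\lambda^{-1/2}\psi_i(1+m\lambda)$, so (ii) and (iii) still hold.

It vanishes on integrating over $x$ and summing over $i$, because $\int\chi=\int x\chi=0$ and $\sum_i\psi_i^{(0)}=0$. The row therefore has exactly the law of pure Gaussian noise with covariance $v\{(I_2+\lambda u_0u_0^T)\oplus I_{n-2}\}$. The law of $Y$ is then also a mixture over $\mathcal M_0$.

If $\lambda\le c_0\epsilon$ with $c_0\le1/2$, then either $\lambda\le n^{-1/2}$ or $\lambda\le2c_0(n/p)^{1/2}$. This proves (b). ∎

### S5.3 Proof of Remark 3

Let $S=p^{-1}Y^TY$. If $\lambda_1=O(1)$, the bounds for non-random weights in Lemma S3 give $\delta=\|S-\langle V\rangle-\Gamma\|=O_P\{(n/p)^{1/2}\}$. Minimize $\|S-B-\Gamma'\|$ over $B\in\operatorname{span}(B_j)$ and $\Gamma'$ of rank at most $K_{\max}$.

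Then $A=B-\langle V\rangle$ satisfies $\|A+\Gamma'-\Gamma\|\le2\delta$, so at most $2K_{\max}$ singular values of $A$ exceed $2\delta$. By Assumption 1,
$$\|A\|\le c^{3/2}\|A\|_\circ\le c^{3/2}\{2\delta+(2K_{\max}/n)^{1/2}\|A\|\}.$$
Hence $\|A\|=O(\delta)$ and $\|\Gamma'-\Gamma\|=O(\delta)$. The lower bounds of Section S5.1 use the known matrix $B=I$, so the boundary $(n/p)^{1/2}$ is sharp. ∎

## S6 Proof of Theorem 5

Rescale so that $\|X\|=1$, which makes $\sigma\asymp1$. Write $P=P_C^\perp$ and $\hat P=P_{\hat C}^\perp$. By (4) and (ii),
$$\|\hat P-P\|+\|\hat PR\|+\|\hat PC\ell_0\|=o_P(1). \tag{S9}$$
Apply Lemma S3 with $q=v_{\cdot j}$. Since $\|\langle\hat v_{\cdot j}\xi\xi^T\rangle\|\le\max_g\|\hat v_g\|$, we obtain
$$\|\check B_j-PB_jP\|=o_P(1). \tag{S10}$$

Because $e_0$ is independent of $\hat C$, (S9) gives $\|r-e_0\|=O_P(1)$. By (S10) and Assumption 1(a),
$$n^{-1}r^T\check B_jr=(Mv_0)_j+o_P(1),\qquad n^{-1}\operatorname{Tr}(\check B_j\check B_k)=M_{jk}+o_P(1).$$
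The normal equations then give $\hat\alpha=v_0+o_P(1)$.

Define $\hat a(\alpha)=\check V(\alpha)^\dagger X/\{X^T\check V(\alpha)^\dagger X\}$, and let $a$ be its oracle counterpart. With probability tending to one, $\check V(\alpha)\succeq(2c)^{-1}\hat P$ for all $\alpha$ in a fixed small ball around $v_0$. On this event,
$$\check V(\alpha)^\dagger=\{\check V(\alpha)+P_{\hat C}\}^{-1}-P_{\hat C}.$$
It follows from (ii), (S9) and (S10) that $\hat a$ is bounded and Lipschitz on this ball, with constants depending only on $c$. They also give $\|\hat a(v_0)-a\|=o_P(1)$ and $\hat\sigma/\sigma=1+o_P(1)$.

Since $\hat a(\alpha)^TX=a^TX=1$ and $a^TC=0$,
$$\hat s-s^{\rm or}=\hat a(\hat\alpha)^T\hat PC\ell_0+\{\hat a(v_0)-a\}^Te_0+\{\hat a(\hat\alpha)-\hat a(v_0)\}^Te_0.$$
The first term is $o_P(1)$ by (S9). Given $Y$, the second is centered with variance $o_P(1)$.

For the third term, condition on $Y$. The process $\alpha\mapsto\hat a(\alpha)^Te_0$ has sub-Gaussian increments in the Euclidean metric on $\mathbb R^b$. By Dudley's inequality [21], its expected oscillation over $\|\alpha-v_0\|\le\delta$ is $O(\delta)$. Let $\delta\to0$ slowly enough that $\mathbb P(\|\hat\alpha-v_0\|>\delta)\to0$. The third term is then $o_P(1)$. ∎
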